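# ROUNDS AND GRADIENTS NEEDED TO FIND THE MINIMAL INDEX SET OF FAITHFULLY CONVEX CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

A feasible convex program violates Slater's condition exactly when some constraint is binding at every feasible point. Once all such constraints are identified, the program can be rewritten in a form that is stable under right hand side perturbations (e.g. [18, Section 7]).

We will determine what this identification costs. Consider the constraints

$$(\mathrm C)\qquad f^k(x)\le 0,\quad k\in\mathscr P=\{1,\dots,m\},\quad m\ge2,$$

with feasible set $F\subset R^n$ and a known point $x^*\in F$. The functions $f^k:R^n\to R$ are differentiable and *faithfully convex*, i.e. they are convex, and they are affine on a segment only if they are affine on the line containing it. All analytic convex functions qualify. One wants the minimal index set of binding constraints and the set it determines,

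$$\mathscr P^==\{k: f^k=0\text{ on }F\},\qquad F^==\{x:f^k(x)=0,\ k\in\mathscr P^=\}.$$

If all $f^k(x^*)=0$, then $\mathscr P^==\mathscr P$ says that $x^*$ is a Pareto minimum of the criteria $f^k$.

Zlobec [18, Section 7], following [19], reduces the Pareto test, and the test whether $\mathscr P^=$ contains every constraint binding at $x^*$, to one parametric linear program. Its data are the gradients at $x^*$ and the cones of directions of constancy of all the functions, collected in advance. Abrams and Kerzner [1] instead solve a sequence of linear problems and call for the cones as they proceed; see also [2] and, for facial reduction in general, [3]. A cone can be calculated from gradients [15], and about $n$ of them suffice. Either approach thus uses of the order of $mn$ gradients in the worst case.

How much of this information can be saved? We count exact evaluations of one function and its gradient, made in $r$ successive rounds. The answer is as follows.

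| Methods | Least worst-case number of evaluations |
|---|---|
| Randomized, $r$ rounds, correct with probability one | $mn/r$, up to an additive error of at most $2m+n$ |
| Randomized, $r$ rounds, correct with probability $2/3$ | $\Theta(m+n+mn/r)$ |
| Either of these, for fixed $r$, when the degree of singularity is known to be at most $s\ge1$ | $\Theta\big(m+n\,m^{1/\lceil r/s\rceil}\big)$ |
| Deterministic, any number of rounds ($m\ge3$, $n\ge2$) | $\Theta(mn)$ |

The implied constants depend on $r$ in the third line and are absolute otherwise. The upper bounds are for calculating $\mathscr P^=$ and $F^=$. The lower bounds hold already for the Pareto test with convex quadratic criteria.

For one round without error, the bounds sharpen to $mn$ and $m(n+1)$. So no cheaper set of evaluations made in advance can replace the data of Zlobec's linear program. The third line gives an operational meaning to the degree of singularity, which counts the steps of the Abrams–Kerzner reduction: the exponent of $m$ in the second term drops exactly when $r$ passes a multiple of $s$.

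We know of no earlier trade-off of this kind for these problems. Lower bounds on rounds are known for nonsmooth convex minimization [8], [5], and a gap between deterministic and randomized access to individual functions is known for finite sums [16]. The lower bounds in [11] and [17] concern Pareto stationarity and simple bilevel programs. All of these deal with approximate solutions. Closest in technique are the lower bounds for matrix–vector products with a single matrix [4], [13], which cannot exceed $n$. We borrow a property of Wishart matrices from [4], the polynomials behind cyclic polytopes from [6], and the idea of pointer chasing (e.g. [9]). The main new step is Theorem 4.4, which converts any method into a strategy for a finite game.

Section 2 fixes the model, and Section 3 gives the randomized upper bounds. The hard programs are built in Section 4 and used in Sections 5 and 6. Deterministic methods are treated in Section 7, and Section 8 comments on the scope of the results.

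## 2. METHODS AND THE DEGREE OF SINGULARITY

**Definition 2.1.** An *evaluation* selects $k\in\mathscr P$ and $y\in R^n$ and returns $f^k(y)$ and $\nabla f^k(y)$. An *$(r,Q)$-method* makes at most $Q$ evaluations in at most $r$ rounds, whatever the replies, and then gives an answer. The evaluations of a round, and the answer, are measurable functions of the replies in earlier rounds and of a random seed. All other calculation is free.

If $f^k$ is constant on a segment, then it is constant on the line containing it, and hence on all parallel lines [10, Theorem 8.6]. So its directions of constancy form a subspace $D_k$ that does not depend on the point, and all its gradients lie in $D_k^\perp$.

Let $\mathscr P(x^*)$ index the constraints binding at $x^*$, and put $g_k=\nabla f^k(x^*)$. Starting from $E_0=\emptyset$ and $T_0=R^n$, define

$$K_i=\{z\in T_i: g_k^{T}z\le0,\ k\in\mathscr P(x^*)\},$$

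$$E_{i+1}=\{k\in\mathscr P(x^*): g_k^Tz=0\ \ \forall z\in K_i\},\qquad T_{i+1}=\bigcap_{k\in E_{i+1}}D_k .$$

The sets $E_i$ increase and the subspaces $T_i$ decrease. This is a version of the algorithm in [1], and we recall why it works.

**Lemma 2.2.** *For every $i$, $E_i\subset\mathscr P^=$ and $F\subset x^*+T_i$. If $T_{i+1}=T_i$, then $\mathscr P^==E_{i+1}$ and $F^==x^*+T_i$.*

Proof. Suppose that $F\subset x^*+T_i$, and take $x\in F$ and $k\in E_{i+1}$. By the gradient inequality, $x-x^*\in K_i$, and then $f^k(x)\ge g_k^T(x-x^*)=0$. So $k\in\mathscr P^=$. Since $f^k$ vanishes on $[x^*,x]$, also $x-x^*\in D_k$. The first assertion follows by induction.

Let $T_{i+1}=T_i$. By adding vectors of $K_i$, we find $z\in K_i$ with $g_k^Tz<0$ for all $k\in\mathscr P(x^*)\setminus E_{i+1}$. Moreover $z\in D_k$ for $k\in E_{i+1}$. For small $\alpha>0$, the point $\hat x=x^*+\alpha z$ is therefore feasible and satisfies every constraint outside $E_{i+1}$ strictly. Hence $\mathscr P^==E_{i+1}$ and $x^*+T_i\subset F^=$. If $x\in F^=$, an initial part of $[\hat x,x]$ is feasible, so $x\in x^*+T_i$. □

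**Definition 2.3.** The *degree of singularity* $\sigma$ of (C) at $x^*$ is the least $i$ with $T_{i+1}=T_i$.

Analogous quantities, with slightly different conventions, govern the error bounds in [14] and [12].

## 3. UPPER BOUNDS

Take independent standard Gaussian points $y_{k,1},y_{k,2},\dots$ for each $k\in\mathscr P$. We call the vectors $\nabla f^k(y_{k,i})$ the *samples* of $k$. They are used as random vectors are used to find the range of a matrix (e.g. [7]).

**Lemma 3.1.** *With probability one, whenever a sample of $k$ lies in a subspace $V$ spanned by finitely many other samples (of any indices), we have $D_k^\perp\subset V$.*

Proof. There are countably many choices of the samples involved. By independence, it suffices to treat a fixed subspace $V\not\supset D_k^\perp$. Take $z\in V^\perp\setminus D_k$. The closed set $\{y:\nabla f^k(y)^Tz=0\}$ meets each line parallel to $z$ at most once, since $f^k$ would be constant between two such points. This set has measure zero, and it contains $\{y:\nabla f^k(y)\in V\}$. □

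**Theorem 3.2.** *The sets $\mathscr P^=$ and $F^=$ of* (C) *can be calculated, correctly with probability one, in $r$ rounds with*

(i) *at most $m(t+1)+t\lfloor (n-1)/t\rfloor\le mn/r+2m+n$ evaluations, where $t=\lceil n/r\rceil$;*

(ii) *at most $2m+2jn\,m^{1/j}$ evaluations, where $j=\lceil r/s\rceil$, if it is known that $\sigma\le s$, $s\ge1$.*

Proof. Fix integers $1\le t_1\le t_2\le\cdots$. In the first round, evaluate every function at $x^*$ and obtain its first $t_1$ samples. Put $V=\{0\}$.

Stage $i=1,2,\dots$ begins with $V=T_{i-1}^\perp$. Calculate $E_i$ by linear programming, and declare the indices in $E_i\setminus E_{i-1}$ unfinished. Then make passes $l=1,2,\dots$. In pass $l$, take the unfinished indices in turn and read the unread samples among the first $t_l$ of each. A sample outside $V$ is adjoined to $V$. A sample in $V$ finishes its index. Once $V=R^n$, all indices count as finished. If unfinished indices remain after pass $l$, use one round to extend their lists to $t_{l+1}$ samples.

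By Lemma 3.1, $D_k^\perp\subset V$ for every finished $k$. So the stage ends with $V=T_i^\perp$.

(i) Take $t_l=lt$, and stop after the first stage that leaves $V$ unchanged. Lemma 2.2 gives the answer. A further batch of $t$ samples is requested for an index only if all $t$ samples of its preceding batch enlarged $V$, and only while $\dim V\le n-1$. So at most $\lfloor(n-1)/t\rfloor\le r-1$ further batches are requested in all.

(ii) Put $b=m^{1/j}$ and $t_l=\lceil nb^{l-j}\rceil$. Stop after stage $s$, and return $E_{s+1}$ and $x^*+T_s$. Since $t_j=n$, a stage has at most $j$ passes. Hence there are at most $1+(j-1)s\le r$ rounds. The first round costs at most $2m+nb$ evaluations. An index unfinished after pass $l$ has raised $\dim V$ by $t_l$, so there are at most $n/t_l$ such indices in all stages together. Extending their lists costs at most $nt_{l+1}/t_l\le2nb$. Summation over $l<j$ gives the bound. □

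## 4. HIDING A QUADRATIC FORM

A *Wishart matrix of rank $d$* on a subspace $H$ is $W=G^TG$, where $G:H\to R^d$ is standard Gaussian and is extended by zero on $H^\perp$. For $n\times i$ matrices $Y,Z$ put

$$N(Y,Z)=Z(Y^TZ)^{-1}Z^T,$$

with $N=0$ if $i=0$ or the inverse does not exist. We write $Y^\perp$ for the orthogonal complement of the columns of $Y$. The first lemma is essentially from [4].

**Lemma 4.1.** *Let $W$ be a Wishart matrix of rank $d\le n$ on $R^n$. Let $y_1,\dots,y_d$ be orthonormal, each chosen as a function of the earlier products $Wy_1,Wy_2,\dots$. Put $Y=(y_1,\dots,y_i)$, $0\le i\le d$. Then:*

(i) *Given the first $i$ products, $W'=W-N(Y,WY)$ is a Wishart matrix of rank $d-i$ on $Y^\perp$.*

(ii) *If $i<d$, then $W'y_{i+1}$ has a conditional density on $Y^\perp$ which, up to an isometry, depends only on $n,d,i$.*

(iii) *The determinant of $Y^TWY$ is almost surely positive, and its law depends only on $d,i$.*

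Proof. Put $\chi=\|Gy_1\|$, $e=Gy_1/\chi$ and $a=G^Te$. The restriction of $G$ to $y_1^\perp$ is independent of $Gy_1$. Splitting its values along $e$ and $e^\perp$ gives

$$W=aa^T+W_1,\qquad a=\chi y_1+\zeta .$$

Here $\zeta$ is standard Gaussian in $y_1^\perp$, $W_1$ is Wishart of rank $d-1$ on $y_1^\perp$, and $\chi,\zeta,W_1$ are independent. The product $Wy_1=\chi^2y_1+\chi\zeta$ has a density and determines $a$.

After $i$ such steps, $W=AA^T+W'$. The $n\times i$ matrix $A$ is known, and $W'$ has the law stated in (i). The matrix $A^TY$ is triangular, with the successive independent variables $\chi$ on its diagonal. Since $WY=A(A^TY)$, we get $AA^T=N(Y,WY)$, and $\det Y^TWY$ is the product of the variables $\chi^2$. □

A *responder* is a random procedure that receives vectors ("questions") one at a time and returns a vector for each. The responder $O[A]$ returns $Ay$; a random $A$ is drawn once. Two responders are *$\eta$-close* if, for every adaptive questioner, the laws of the two transcripts differ by at most $\eta$ in total variation.

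Fix $\varepsilon>0$. For a responder $O$, define the *delayed responder* $\Delta_dO$ as follows. It draws a Wishart matrix $W^0$ of rank $d$, and it returns $W^0y$ as long as the questions, including $y$, span at most $d$ dimensions. When this first fails, it takes an orthonormal basis $Y$ of the span of the earlier questions and submits its columns to $O$. Let $B$ be the matrix of replies. This question and all later ones are answered by

$$N(Y,W^0Y-\varepsilon B)\,y+\varepsilon\,O(y).$$

Note that $O$ is consulted only after more than $d$ questions, and that it never receives more questions than $\Delta_dO$ has.

**Lemma 4.2.** *Let $W$ be a Wishart matrix of rank $d\le n$ on $R^n$, and let $C,\eta>0$. For all sufficiently small $\varepsilon>0$ and every positive semidefinite $S$ with $\|S\|\le C$, the responders $O[W+\varepsilon S]$ and $\Delta_dO[S]$ are $\eta$-close.*

Proof. We may take the questioner to be deterministic. Both responders are linear until the span of the questions exceeds $d$ dimensions. So we may also assume that the first $d$ questions are orthonormal.

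Let $Y$ consist of the first $i$ questions and $Z$ of the replies. If $i=d$, both responders answer all further questions by $N(Y,Z-\varepsilon SY)y+\varepsilon Sy$; for $O[W+\varepsilon S]$ this is Lemma 4.1(i). It remains to compare the first $d$ replies.

For $i<d$, the conditional laws of the reply to the next question $y$ are those of

$$N(Y,Z-\varepsilon SY)y+\varepsilon Sy+\xi\qquad\text{and}\qquad N(Y,Z)y+\xi, \tag{4.1}$$

where $\xi$ has the density of Lemma 4.1(ii). Multiplying either nonrandom term by $Y^T$ gives $Z^Ty$. So the two laws differ by a translation within $Y^\perp$.

In the run with $O[W+\varepsilon S]$, the matrix $X=Z-\varepsilon SY$ equals $WY$. By Lemma 4.1(iii), there is a constant $K=K(n,d,\eta)$ such that, with probability at least $1-\eta/2$,

$$\|X\|\le K\quad\text{and}\quad\det Y^TX\ge1/K\qquad\text{for all } i<d. \tag{4.2}$$

On the compact set (4.2), the translation $N(Y,X)y+\varepsilon Sy-N(Y,X+\varepsilon SY)y$ tends to zero with $\varepsilon$, uniformly in $Y,X,y,S$. Translation is continuous in $L^1$. Hence, for small $\varepsilon$, the laws (4.1) are within $\eta/(2d)$ of each other on that set.

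Couple the two runs optimally at each step, as long as they agree. They separate with probability at most $\eta/2+d\cdot\eta/(2d)=\eta$. □

We now construct the programs. Fix the following:

- a partition of $\mathscr P$ into nonempty *groups*, numbered $1,\dots,\nu$, with $\tau_k$ the number of the group of $k$;
- a length $L$ with $1\le L<\nu$ and $2L-1\le n$;
- integers $0\le d_1\le\dots\le d_j\le n$.

Write $x=(u,v)\in R^{2L-1}\times R^{n-2L+1}$, and regard $u$ as a polynomial of degree at most $2L-2$. Thus $u(\tau)$ is a linear function of $x$ for each fixed $\tau$.

A *scenario* specifies a starting group $\gamma_1$ and, for each $k$, a *depth* $h_k\in\{1,\dots,j\}$ and a *label* $\lambda_k\in\{1,\dots,\nu,\text{stop},\text{kill}\}$. Its criteria are the convex quadratic functions

$$f^k(x)=(\tau_k-\gamma_1)^2u(\tau_k)+\sum_{l=1}^{h_k}\varepsilon^{l-1}\|G_{k,l}x\|^2+\varepsilon^{h_k}x^TS_{\lambda_k}x . \tag{4.3}$$

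Here the $G_{k,l}$ are independent standard Gaussian $d_l\times n$ matrices, $S_{\rm stop}=0$, $S_{\rm kill}=I$, and $x^TS_\gamma x=u(\gamma)^2$ for a group number $\gamma$. We take $x^*=0$.

The scenario is *admissible* if there are distinct groups $\gamma_1,\dots,\gamma_L$, called the *path*, with three properties.

(a) For $i<L$, one member of $\gamma_i$ is labelled $\gamma_{i+1}$ and the others are labelled stop.

(b) Every member of $\gamma_L$ is labelled stop or kill.

(c) The sum of $d_1+\dots+d_{h_k}$ over all members $k$ of the path is at most $n-2L+1$.

**Lemma 4.3.** *In an admissible scenario, almost surely, $\sigma\le L$, and $0$ is Pareto minimal if and only if some member of $\gamma_L$ is labelled kill.*

Proof. The members of $\gamma_1$ have $g_k=0$, so they belong to $E_1$. If the members of $\gamma_i$, $i<L$, belong to $E_i$, then $u(\gamma_{i+1})=0$ on $T_i$ by (a). So the members of $\gamma_{i+1}$ belong to $E_{i+1}$. Hence $E_L$ contains the whole path.

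If the label kill occurs in $\gamma_L$, then $T_L=\{0\}$. Thus $\sigma\le L$ and $F=\{0\}$, so $0$ is Pareto minimal.

Otherwise take $u(\tau)=-\prod_{i=2}^L(\tau-\gamma_i)^2$. By (c), there is almost surely a $v$ with $G_{k,l}(u,v)=0$ for all $k$ on the path and $l\le h_k$. Along the ray through $(u,v)$, the criteria on the path vanish. All other criteria, of which there is at least one, have negative slope at $0$. So $\mathscr P^==E_L\ne\mathscr P$ and $T_{L+1}=T_L$. □

In the *probing game*, a player who does not know the scenario assigns probes to the indices, in rounds. After the first round the player is told $\gamma_1$. After every round, for all $k,l$ such that $k$ has received more than $d_l$ probes so far, the player is told whether $h_k=l$ and, if so, the label $\lambda_k$.

**Theorem 4.4.** *For every $\eta>0$ there is an $\varepsilon>0$ with the following property. To each $(r,Q)$-method that answers yes or no there corresponds a randomized player, using $r$ rounds and at most $Q$ probes, such that in every scenario the probabilities of "yes" from the player and from the method applied to* (4.3) *differ by at most $\eta$.*

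Proof. Write $f^k(x)=g_k^Tx+x^TA_kx$. An evaluation at $y$ is determined by $A_ky$ and $g_k$, and $g_k$ is determined by $\gamma_1$. With $h=h_k$ and $W_l=G_{k,l}^TG_{k,l}$,

$$A_k=W_1+\varepsilon\big(W_2+\dots+\varepsilon(W_h+\varepsilon S_{\lambda_k})\cdots\big).$$

For $\varepsilon\le1$, all inner matrices have norm at most $\sum_l\|W_l\|+\|S_{\lambda_k}\|$. This is below a constant $C$ with probability as near to one as desired.

Condition on the matrix inside the outer brackets and apply Lemma 4.2. A questioner together with $\Delta_{d_1}$ is again a questioner, so the argument can be repeated inwards. This replaces $O[A_k]$ by

$$\Delta_{d_1}\Delta_{d_2}\cdots\Delta_{d_h}O[S_{\lambda_k}]. \tag{4.4}$$

Do the same for each $k$ in turn. There are at most $mj$ replacements and finitely many scenarios. So one $\varepsilon$ makes the total error at most $\eta$ in all scenarios.

The player runs the method, probes $k$ once for each evaluation of $f^k$, and produces the replies from (4.4) at the end of the round. What follows $\Delta_{d_l}$ in (4.4) is consulted only after $k$ has received more than $d_l$ probes. By then the player knows whether it is another delayed responder or $O[S_{\lambda_k}]$, and in the second case knows $\lambda_k$. □

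## 5. LOWER BOUNDS

A *Pareto test* is a method that is given convex quadratic criteria vanishing at $x^*=0$ and answers whether $0$ is Pareto minimal.

In this section the groups are single indices, $j=1$, and

$$d=d_1=\lfloor (n+1)/L\rfloor-2,$$

so that (c) holds. An index is *open* once it has received more than $d$ probes. The player sees only the labels of open indices, and opens at most $q=\lfloor Q/(d+1)\rfloor$ of them.

**Lemma 5.1.** *If an $(r,Q)$ Pareto test is correct with probability at least $2/3$ whenever $\sigma\le1$, then $Q\ge\max\{m/3,\ n\}$.*

Proof. If all criteria are zero, then $0$ is Pareto minimal. If one of them is changed to $x_1$, it is not. In both cases $\sigma=0$. So in the first case each criterion is evaluated with probability at least $1/3$, and $Q\ge m/3$.

Next take $L=1$, so that $d=n-1$. With fewer than $n$ probes, a player learns nothing about whether $\gamma_1$ is labelled stop or kill. Lemma 4.3 and Theorem 4.4 give $Q\ge n$. □

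**Theorem 5.2.** *Suppose that an $(r,Q)$ Pareto test is correct with probability one on every instance. If $m>r$ and $n\ge2r-1$, then*

$$Q\ge(m-r+1)\big(\lfloor(n+1)/r\rfloor-1\big). \tag{5.1}$$

*In all cases $Q\ge mn/r-2m-n$. For $r=1$ one has $Q\ge mn$.*

Proof. Take $L=r$. Apply Theorem 4.4 with $\eta$ smaller than the reciprocal of the number of scenarios. For some value of its seed, the player is then correct in all admissible scenarios. Fix this value.

If (5.1) fails, then $q\le m-r$. We build a scenario during the play. When the probes of round $i$ have been announced, choose an index $\gamma_i$ that is still not open and differs from $\gamma_1,\dots,\gamma_{i-1}$. This is possible because $q+r-1<m$. For $i>1$, give $\gamma_{i-1}$ the label $\gamma_i$. That label was not needed earlier, since $\gamma_{i-1}$ was not open after round $i-1$. All indices off the path are labelled stop.

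The index $\gamma_r$ is never opened. Labelling it stop or kill gives two admissible scenarios with the same play and, by Lemma 4.3, different correct answers. This contradiction proves (5.1).

If $m>r$ and $n\ge2r$, the right side of (5.1) is at least $(m-r)(n/r-2)\ge mn/r-2m-n$. Otherwise the last expression is negative. □

The strategy above exploits an event of very small probability. When errors are allowed, we hide the path among many false ones.

**Theorem 5.3.** *If an $(r,Q)$ Pareto test is correct with probability at least $2/3$ on every instance, then*

$$Q\ge\max\Big\{\frac m3,\ n,\ \frac{mn}{2400\,r}\Big\}.$$

Proof. Put $L=2r+1$. If $\min\{m,n\}<2L$, then $mn/r<6\max\{m,n\}$ and Lemma 5.1 suffices.

Otherwise form $L$ disjoint layers of $w=2\lfloor m/(2L)\rfloor$ indices, and fix $\gamma_1$ in the first layer. The labels of layer $i\le 2r$ are given by a uniformly random bijection onto layer $i+1$, independently for each $i$. A fixed half of the last layer is labelled kill. All remaining labels are stop. Every such scenario is admissible.

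Consider a deterministic player. Whenever more than $w/10$ indices of a layer are open, we open the rest of that layer in the same round. At most $10q$ indices are then opened.

The *frontier* is the first of $\gamma_1,\dots,\gamma_{2r}$ that is not open, if there is one. It is determined by the history, and at most $w/10$ indices of its layer are open. Given the history and the bijections of all other layers, the label of the frontier is therefore uniform over at least $9w/10$ values. Distinct values lead to distinct indices in every later layer. This has two consequences.

First, an index newly opened in some round, other than the frontier at the start of that round, lies on the path with conditional probability at most $10/(9w)$. Opening all of $\gamma_1,\dots,\gamma_{2r}$ in $r$ rounds requires at least $r$ such hits. By Markov's inequality, this has probability

$$p\le\frac{100\,q}{9wr}.$$

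Second, if a frontier remains at the end, either answer is correct with conditional probability at most $(w/2)/(9w/10)=5/9$.

So the player succeeds with probability at most $5/9+4p/9$. By averaging, the resulting bound in terms of $q$ also holds for randomized players. Theorem 4.4, with $\eta\to0$, now gives $100q/(9wr)\ge1/4$. Since $wr\ge m/6$, we get $q\ge3m/800$. Finally $d+1\ge n/(3L)\ge n/(9r)$, and $Q\ge q(d+1)$. □

Together with Theorem 3.2(i), these two theorems give the first two lines of the table.

## 6. LOWER BOUNDS: DEGREE OF SINGULARITY PRESCRIBED

Now several depths are used. The player has to find each group of the path, and then the one member of it that carries a useful label.

**Theorem 6.1.** *Let $s\ge1$ and $j=\lceil r/s\rceil$. If an $(r,Q)$ Pareto test is correct with probability at least $2/3$ whenever $\sigma\le s$, then*

$$Q\ge\max\Big\{\frac m3,\ \frac{n\,m^{1/j}}{(12r)^3}\Big\}.$$

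Proof. Replacing $s$ by $\min\{s,r\}$ does not change $j$. So let $s\le r$; then $r\le sj<2r$. Put $b=\lfloor(m/s)^{1/j}\rfloor$. If $b<2$, then $m^{1/j}<2r$. If $n<4s$, then $nm^{1/j}<4rm$. In both cases Lemma 5.1 suffices, so assume that $b\ge2$ and $n\ge4s$.

Take $L=s$. Form $s$ layers, each consisting of $b$ groups of $b^{j-1}$ indices. Any remaining indices form one more group. Put

$$\alpha=\frac1{48sj},\qquad d_l=\lfloor\alpha nb^{l-j}\rfloor,\quad l=1,\dots,j.$$

Draw a scenario as follows. First give every index the label stop and an independent *background depth*, which is at least $l$ with probability $b^{1-l}$, $l=1,\dots,j$. Next choose $k_i$ uniformly in layer $i$, independently of everything else, and let $\gamma_i$ be its group. Finally *reset* each $k_i$: its depth becomes $j$, and its label becomes $\gamma_{i+1}$ if $i<s$. The label of $k_s$ becomes stop or kill according to a fair coin.

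The sum in (c) has expectation at most

$$s\sum_{l=1}^j(b^{j-l}+1)d_l\le2sj\alpha n=n/24.$$

Since $n-2s+1>n/2$, the scenario is admissible with probability at least $11/12$.

Fix a deterministic player. Let $\rho(i,l)$ be the round in which the number of probes of $k_i$ first exceeds $d_l$, or $\infty$ if there is none. Put $\rho(1,0)=1$, and $\rho(i,0)=\rho(i-1,j)$ for $i>1$. Let $B_{i,l}$ be the event that $\rho(i,l)$ is finite and $\rho(i,l)\le\rho(i,l-1)$. We claim that

$$\Pr(B_{i,l})\le\frac{Q}{(d_l+1)\,b^{\,j-l+1}}\le\frac{Q}{\alpha nb}. \tag{6.1}$$

The second inequality follows from the choice of $d_l$. For the first, note that in any play at most $Q/(d_l+1)$ indices receive more than $d_l$ probes.

*Case $l=1$.* For $i=1$, the first round is independent of $k_1$, which is uniform among $b^j$ indices. This gives (6.1).

For $i>1$, compare with the scenario in which $k_i$ is not reset and $k_{i-1}$ keeps depth $j$ but is labelled stop. The player receives the same information in both scenarios before round $\min\{\rho(i,0),\rho(i,1)\}$. So on $B_{i,1}$ the index $k_i$ also receives more than $d_1$ probes in the comparison scenario. That scenario is independent of $k_i$, and (6.1) follows.

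*Case $l\ge2$.* Compare with the scenario in which $k_i$ is not reset and nothing else is changed. It depends on $k_i$ only through $\gamma_i$. Given this scenario and $\gamma_i$, the index $k_i$ is uniform among $b^{j-1}$ indices.

The background depth of $k_i$ is overwritten in the true scenario, so it is independent of $B_{i,l}$. It is at least $l-1$ with probability $b^{2-l}$. When it is, the two scenarios give the same information before round $\rho(i,l-1)$. If $B_{i,l}$ occurs as well, then $k_i$ receives more than $d_l$ probes in the comparison scenario. Hence

$$b^{2-l}\Pr(B_{i,l})\le\frac{Q}{(d_l+1)\,b^{j-1}},$$

which is (6.1).

Suppose that the player sees the coin, i.e. $\rho(s,j)\le r$. Then some $B_{i,l}$ occurs, for otherwise

$$\rho(s,j)>\rho(s,j-1)>\dots>\rho(1,1)>1$$

would give $\rho(s,j)\ge sj+1>r$. So every player guesses the coin with probability at most $\frac12+\frac{sjQ}{2\alpha nb}$.

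By Lemma 4.3 and Theorem 4.4, with $\eta\to0$, this number is at least $\frac{11}{12}\cdot\frac23$. Therefore $Q\ge nb/(216s^2j^2)$. It remains to use $sj<2r$ and $b\ge m^{1/j}/(2r)$. □

**Example 6.2.** Let $m=n\to\infty$, and let it be known that $\sigma\le3$. By Theorems 3.2(ii) and 6.1, the least number of evaluations has order $n^2$ for $r=1,2,3$, order $n^{3/2}$ for $r=4,5,6$, and order $n^{4/3}$ for $r=7,8,9$.

## 7. DETERMINISTIC METHODS

Without randomization, neither additional rounds nor the assumption $\sigma\le1$ reduces the order $mn$.

**Theorem 7.1.** *With no limit on the rounds, $\mathscr P^=$ and $F^=$ can be calculated deterministically with $m(n+1)$ evaluations. A deterministic Pareto test that is correct whenever $\sigma\le1$ needs at least $\lfloor(m-1)/2\rfloor(n-1)$ evaluations in the worst case.*

Proof. For the upper bound, calculate each $D_k$ in the spirit of [15]. Maintain subspaces $D'\subset D_k\subset D''$, starting from $\{0\}$ and $g_k^\perp$. Take $z\in D''\setminus D'$ and obtain $a=\nabla f^k(x^*+z)$. If $a^Tz=0$, then $f^k$ is constant on $[x^*,x^*+z]$, and $z$ is adjoined to $D'$. Otherwise replace $D''$ by $D''\cap a^\perp$. After at most $n$ steps $D'=D''$. Now apply Lemma 2.2.

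For the lower bound, assume that $M=\lfloor(m-1)/2\rfloor\ge1$. Take $f^m=x_1$ and $f^k=x^TA_kx$ for $k<m$, with $A_k$ positive semidefinite. Put $D=\bigcap_{k<m}\ker A_k$. Then $T_1=T_2=D$, so $\sigma\le1$. The origin is Pareto minimal exactly when $x_1$ vanishes on $D$.

We start with all $A_k=0$ and answer each evaluation from the current matrices. For $k<m$, let $Y_k$ be the span of the points at which $f^k$ has been evaluated. We maintain two conditions:

(1) $x_1$ does not vanish identically on $D$;

(2) every nonzero $z\in D$ lies in fewer than $M$ of the spaces $Y_k$.

After an evaluation, some nonzero $z\in D$ may lie in exactly $M$ of these spaces. We then look for $k<m$ with

$$z\notin Y_k,\qquad\dim(Y_k\cap D)\le\dim D-2. \tag{7.1}$$

The functionals vanishing on $Y_k$, restricted to $D$, form a space of dimension at least two. So there is an $a\perp Y_k$ with $a^Tz\ne0$ whose restriction to $D$ is not a multiple of $x_1$. Add $aa^T$ to $A_k$. No earlier reply changes. The space $D$ becomes $D\cap a^\perp$, which excludes $z$ and satisfies (1). Repeat until (2) holds again.

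Suppose that no $k$ satisfies (7.1) at a moment when $p$ such cuts have been made in all, for vectors $z_1,\dots,z_p$. Then $\dim D=n-p$, and the $z_i$ are linearly independent modulo $D$. Hence

$$\dim Y_k\ge\operatorname{card}\{i:z_i\in Y_k\}+\dim(Y_k\cap D).$$

Each $z_i$ lies in at least $M$ spaces. There are $m-1-M\ge M$ spaces that miss $z$, and each of them has $\dim(Y_k\cap D)\ge n-p-1$. So at least $pM+M(n-p-1)=M(n-1)$ evaluations have been made.

If the test stops with fewer evaluations, (1) and (2) therefore hold at the end. By (1), the origin is not Pareto minimal for the current matrices. Now add to each $A_k$ the orthogonal projector onto $Y_k^\perp$. No reply changes, but by (2) the common kernel becomes $\{0\}$, and the origin becomes Pareto minimal. The test errs on one of the two instances. □

## 8. MISCELLANEOUS REMARKS

A. **Testing Optimality.** The lower bounds also hold for deciding whether $x^*$ minimizes a known linear objective subject to (C). For (4.3), take the objective $u(0)$. By the proof of Lemma 4.3, either $F=\{0\}$ or there is a feasible point with $u(0)<0$. In Section 7 take $x_1$, and in the first part of Lemma 5.1 take $-x_1$.

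B. **Faithful Convexity.** This assumption cannot be replaced by smoothness. On $R$, the origin is Pareto minimal for the criteria $x^2$ and $x$. It ceases to be so when $x^2$ is replaced by a $C^\infty$ convex function that vanishes near $0$ and equals $x^2$ for $|x|\ge\delta$. A method notices the change only by evaluating in $0<|x|<\delta$, and the probability of this tends to zero with $\delta$. So no finite $Q$ gives success probability $2/3$.

C. **What Is Not Determined.** We have not found the leading constants for methods that may err or for deterministic methods, nor the exact dependence on $r$ in Theorem 6.1. The results concern evaluations of one function at a time. Methods that obtain a full Hessian, or the gradient of a weighted sum of the functions, at unit cost are not covered.

## References

[1] *R. Abrams, L. Kerzner:* A simplified test for optimality. Journal of Optimization Theory and Applications 25 (1978), 161–170.

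[2] *A. Ben-Israel, A. Ben-Tal, S. Zlobec:* Optimality in Nonlinear Programming: A Feasible Directions Approach. Wiley-Interscience, New York, 1981.

[3] *J. M. Borwein, H. Wolkowicz:* Regularizing the abstract convex program. Journal of Mathematical Analysis and Applications 83 (1981), 495–530.

[4] *M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth:* The gradient complexity of linear regression. Conference on Learning Theory, 2020.

[5] *S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, A. Sidford:* Complexity of highly parallel non-smooth convex optimization. Advances in Neural Information Processing Systems 32, 2019.

[6] *D. Gale:* Neighborly and cyclic polytopes. Proceedings of Symposia in Pure Mathematics 7 (1963), 225–232.

[7] *N. Halko, P. G. Martinsson, J. A. Tropp:* Finding structure with randomness. SIAM Review 53 (2011), 217–288.

[8] *A. Nemirovski:* On parallel complexity of nonsmooth convex optimization. Journal of Complexity 10 (1994), 451–463.

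[9] *N. Nisan, A. Wigderson:* Rounds in communication complexity revisited. SIAM Journal on Computing 22 (1993), 211–219.

[10] *R. T. Rockafellar:* Convex Analysis. Princeton University Press, 1970.

[11] *P. R. Sampaio:* Complexity bounds for smooth multiobjective optimization. arXiv:2509.13550 (2025).

[12] *J. F. Sturm:* Error bounds for linear matrix inequalities. SIAM Journal on Optimization 10 (2000), 1228–1248.

[13] *X. Sun, D. P. Woodruff, G. Yang, J. Zhang:* Querying a matrix through matrix-vector products. ACM Transactions on Algorithms 17 (2021).

[14] *T. Wang, J.-S. Pang:* Global error bounds for convex quadratic inequality systems. Optimization 31 (1994), 1–12.

[15] *H. Wolkowicz:* Calculating the cone of directions of constancy. Journal of Optimization Theory and Applications 25 (1978), 451–457.

[16] *B. Woodworth, N. Srebro:* Tight complexity bounds for optimizing composite objectives. Advances in Neural Information Processing Systems 29, 2016.

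[17] *H. Zhang, L. Chen, J. Xu, J. Zhang:* Functionally constrained algorithm solves convex simple bilevel problems. arXiv:2409.06530 (2024).

[18] *S. Zlobec:* Regions of stability for ill-posed convex programs. Aplikace matematiky 27 (1982), 176–191.

[19] *S. Zlobec, B. Craven:* Stabilization and determination of the set of minimal binding constraints in convex programming. Mathematische Operationsforschung und Statistik, series Optimization 12 (1981), 203–220.

## Summary

For $m\ge2$ differentiable faithfully convex constraints in $n$ variables with a known feasible point, we count the exact value-and-gradient evaluations of single constraints needed to find the minimal index set of binding constraints. For randomized methods with $r$ rounds that are correct with probability one, the optimal worst-case number is $mn/r+O(m+n)$. If the degree of singularity is at most $s\ge1$ and $r$ is fixed, it has order $m+n\,m^{1/\lceil r/s\rceil}$. Allowing error probability $1/3$ changes these numbers by at most constant factors. For deterministic methods with unlimited rounds the order is $mn$ ($m\ge3$, $n\ge2$). All lower bounds hold already for testing Pareto minimality of convex quadratic criteria.
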